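# Minimax-Optimal Estimation of Group Average Treatment Effects by Matching at Several Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group average treatment effects (GATEs) describe how an effect varies with a few chosen covariates after adjustment for all $p$ confounders. For Lipschitz covariate densities and an outcome regression with uniform error $\delta$, Wu, Zeng, Tian and Wei (2025) state the rate $N^{-2/5}+\delta N^{-1/(p+2)}$ for bias-corrected matching. We show that the minimax rate is $N^{-2/5}+(\delta^p/N^2)^{2/(2p+5)}$ and attain it by matching with two calipers. The estimator is asymptotically normal even when the outcome regression is inconsistent, and its Wald intervals come within any slowly diverging factor of this rate. If the outcome regression functions are also Lipschitz, the second term is capped at $N^{-4/(p+5)}$, which is again optimal. We extend the rates to Hölder classes and multivariate groups, where two regimes appear that have no counterpart for average or fully conditional effects. We also show that the theorem of Wu et al. fails for their own estimator when $p\ge4$.

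**Keywords:** Caliper Matching, Causal Inference, Group Average Treatment Effects, Minimax Rate

## 1. Introduction

Treatment recommendations are often based on one or two characteristics, such as age. Observational evidence for such a recommendation must still be adjusted for many other characteristics. This paper determines how much accuracy the adjustment costs.

Let $A$ be a binary treatment, $Y^0$ and $Y^1$ the potential outcomes, $X\in\mathbb R^p$ the covariates, and $Z=g(X)\in\mathbb R^d$ a known function that defines the groups. The GATE is $\tau(z)=\mathbb E(Y^1-Y^0\mid Z=z)$. It has been estimated by inverse probability weighting (Abrevaya et al., 2015) and by augmented inverse probability weighting (AIPW; Lee et al., 2017; Fan et al., 2022).

Wu et al. (2025) instead smooth the bias-corrected matching imputations of Abadie and Imbens (2011). Their main result, Theorem 2, concerns a scalar $Z$, a twice differentiable GATE, Lipschitz covariate densities, and outcome regression estimates with uniform error $\delta$. For bandwidth $h$, it states the error bound
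$$
O_{\mathbb P}\{h^2+(Nh)^{-1/2}+\delta N^{-1/(p+2)}\},\tag{1}
$$
together with asymptotic normality when the last term is $o\{(Nh)^{-1/2}\}$.

**Table 1.** The term added to $N^{-2/5}$ in the setting of (1). The entry $N^{-2/(p+2)}$ comes from inserting a rate-optimal outcome regression into (1) and ignoring logarithms.

| Information on the outcome regression | Bound (1) | This paper (minimax) |
|---|---|---|
| Estimate with error $\delta$ | $\delta N^{-1/(p+2)}$ | $(\delta^p/N^2)^{2/(2p+5)}$ |
| Lipschitz | $N^{-2/(p+2)}$ | $N^{-4/(p+5)}$ |
| Both | smaller of the two | smaller of the two |

We replace (1) by the optimal rates in Table 1. For $p=10$, the rate improves from $N^{-1/12}$ to $N^{-4/25}$ under a misspecified outcome model, and from $N^{-1/6}$ to $N^{-4/15}$ under Lipschitz outcome regression functions. The first rate is attained by a two-caliper matching estimator, for which we prove a studentized central limit theorem that does not require $\delta\to0$. The second is attained by a multiscale extension. A single construction supplies the lower bounds for both.

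Section 2 gives the setup, reviews earlier work and explains why a new estimator is needed. Section 3 presents the estimators and their optimality, and Section 4 concludes. Proofs for Section 3 are in the Supplementary Material.

## 2. Background

### 2.1 Setup

We observe $N$ independent copies of $(X,A,Y)$, where $Y=Y^A$. Write
$$
D=2A-1,\qquad \pi_a(x)=\mathbb P(A=a\mid X=x),\qquad \mu_a(x)=\mathbb E(Y\mid X=x,A=a).
$$
Let $f$ be the density of $X$, with support $\mathcal X$, and put $f_a=\pi_af$. The target point $z$ is fixed, and $\mathcal U$ is a fixed cube centred at $z$. The Euclidean ball of radius $t$ about $x$ is $B(x,t)$.

Fix a large constant $L$. The class $\mathcal H(\alpha)$ consists of functions whose derivatives up to order $\lceil\alpha\rceil-1$ are bounded by $L$, with the highest ones Hölder continuous of exponent $\alpha-\lceil\alpha\rceil+1$ and constant $L$. Constants $c,C$ depend only on the fixed parameters of the model and on the kernel.

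**Assumption 1 (identification).** $A$ is independent of $(Y^0,Y^1)$ given $X$, and $0<\pi_1<1$.

**Assumption 2 (regularity conditions for matching).**

(i) On $\mathcal X$, $f_a\in\mathcal H(\alpha)$ and $f_a\ge1/L$ for $a=0,1$.

(ii) $\mathrm{vol}\{B(x,t)\cap\mathcal X\}\ge t^p/L$ for $x\in\mathcal X$ and $t\le1$.

(iii) A set $\mathcal X^+\supseteq\mathcal X$ is known such that $\mathbb P\{B(X,t)\cap\mathcal X^+\not\subseteq\mathcal X\mid Z=z'\}\le Lt$ for $z'\in\mathcal U$ and $t>0$.

**Assumption 3 (regularity conditions for smoothing).** On $\mathcal U$, $\tau\in\mathcal H(\gamma)$ and $Z$ has a density $f_Z\in[1/L,L]$. Also, $\mathbb E(Y^4\mid X,A)\le L$.

Assumption 1 gives $\tau(z)=\mathbb E\{\mu_1(X)-\mu_0(X)\mid Z=z\}$. The setting of (1) is $\alpha=1$, $\gamma=2$, $d=1$. There, Assumptions 2(i) and 2(ii) follow from the condition that Wu et al. take from Lin et al. (2023), namely Assumption 4.3 of the arXiv version. Assumption 2(iii) replaces the surface-area bound in that condition by a version conditional on $Z$. It is vacuous when the support is known, because we may take $\mathcal X^+=\mathcal X$.

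We consider two kinds of information about the outcome regression.

**Assumption 4 (estimated outcome regression).** Fixed functions $\hat\mu_0,\hat\mu_1$ are given, with $\|\hat\mu_a-\mu_a\|_\infty\le\delta\le L$.

**Assumption 5 (smooth outcome regression).** $\mu_0,\mu_1\in\mathcal H(\beta)$, where $0<\beta\le\min(\alpha,\gamma)$.

In Assumption 4, $\hat\mu_a$ and $\delta$ may depend on $N$, and no smoothness is required. Estimates trained on a separate fold are covered by conditioning on that fold.

We use the term *coordinate design* for the case in which $\mathcal X=\mathcal X^+=[0,1]^p$, $Z$ consists of the first $d<p$ coordinates, and $z$ is the centre of $\mathcal U\subset(0,1)^d$.

### 2.2 A review of earlier results

#### 2.2.1 First-order methods

AIPW estimators have a remainder bounded by the product of the two nuisance errors (Fan et al., 2022; Kennedy, 2023). A Lipschitz propensity score is estimable at rate $N^{-1/(p+2)}$, so this product is the last term of (1).

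Newey and Robins (2018) showed that fitting the nuisances on separate folds allows their biases to take the place of their errors. Fisher and Fisher (2023) applied this idea to effects conditional on a subvector. Their bounds contain the term $k^{-(\alpha+\beta)/p}$ for $k<N$ basis functions, and so cannot fall below $N^{-(\alpha+\beta)/p}$. For the expected conditional covariance, McClean et al. (2024) use a known covariate density to undersmooth further, and obtain a central limit theorem at a rate slower than root-$N$.

#### 2.2.2 Higher-order methods and lower bounds

Robins et al. (2009, 2017) found the minimax rate for average effects over Hölder classes with a sufficiently smooth covariate density. Kennedy et al. (2024) treated $Z=X$, and their result has been extended to uniform and rough designs (Hou and Li, 2026) and to global losses (Liu and Neykov, 2026). Bonvini et al. (2024) combine black-box nuisance estimates with a different kind of smoothness for the average effect.

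#### 2.2.3 Motivation

These lower bounds do not cover $0<d<p$, where the geometry is different. The units relevant to $\tau(z)$ lie in a slab of width $h$, and this slab can be much thinner than the distance between matched units. The best procedure then uses treatments observed far outside the slab, while keeping outcomes localized within it.

### 2.3 Caveat: imputation fails when matches leave the slab

The estimator of Wu et al. is $\hat\tau^{bc}=\sum_iW_i(\tilde Y_i^1-\tilde Y_i^0)$, with weights $W_i\propto K\{(Z_i-z)/h\}$ that sum to one. Here $\tilde Y_i^{A_i}=Y_i$, and for $a\ne A_i$,
$$
\tilde Y_i^a=M^{-1}\sum_{j\in\mathcal J(i)}\{Y_j+\hat\mu_a(X_i)-\hat\mu_a(X_j)\},
$$
where $\mathcal J(i)$ contains the $M\asymp N^{2/(p+2)}$ nearest neighbours of unit $i$ in the other arm.

**Proposition 1.** Take the coordinate design with $d=1$ and $p\ge4$. Let $X$ be uniform, $A$ a fair coin and $Y$ standard normal, all independent. Use the Epanechnikov kernel, $h=N^{-1/5}$, $\hat\mu_0=0$ and $\hat\mu_1(x)=\delta\min\{1,(2-|x_1-z|/h)_+\}$. Then
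$$
\hat\tau^{bc}=\delta\{1/2+o_{\mathbb P}(1)\}+(Nh)^{-1/2}\xi_N,\qquad \xi_N\xrightarrow{d}N\big(0,\textstyle\int K^2\big).
$$

*Proof.* Put $V_j=M^{-1}\sum_{i:j\in\mathcal J(i)}W_i$, so that $V_j\ge0$ and $\sum_jV_j=1$. Let $t=N^{-1/(p+2)}$, and note that $M\asymp Nt^p$ and $h/t\to0$. By binomial tail bounds and a union bound, the following hold with probability tending to one:

- all matches lie within distance $Ct$;
- $\max_iW_i\le C/(Nh)$;
- each $B(X_j,Ct)$ contains $O(Nht^{p-1}+\log N)$ units with $W_i>0$.

Hence $\max_jV_j\le C(Nh)^{-1}(h/t+M^{-1}\log N)=o\{(Nh)^{-1}\}$. Now write
$$
\hat\tau^{bc}=\sum_jD_j(W_j+V_j)Y_j+\sum_{i:A_i=0}W_i\hat\mu_1(X_i)-\sum_{j:A_j=1}V_j\hat\mu_1(X_j).
$$
Given the covariates and treatments, the first sum is centred normal. Its variance is $(Nh)^{-1}\{\int K^2+o_{\mathbb P}(1)\}$, because $\sum_jV_j^2\le\max_jV_j$. The second sum is $\delta\{1/2+o_{\mathbb P}(1)\}$. The third has $O_{\mathbb P}(Nh)$ nonzero terms and is therefore $o_{\mathbb P}(\delta)$. ∎

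In this example $\tau=0$. For $\delta=0$, Theorem 2(b) of Wu et al. asserts the variance $4\int K^2$, whereas the true value is $\int K^2$. For $\delta=N^{-2/5+1/(2p+4)}$, (1) asserts an error of order $N^{-2/5}$, whereas the true error has order $\delta$. Their proof transfers the kernel weight of a unit to its matches, which requires matching distances much smaller than $h$. Since AIPW has a remainder of the form in (1), we keep (1) as the benchmark.

## 3. Proposed method

Assume for simplicity that $N=3n$, and split the sample into folds $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of size $n$. Let $K$ be a bounded symmetric probability density supported in $[-1,1]^d$. Let $\mathbf m$ be the vector of monomials of degree less than $\gamma$, beginning with $1$. Define
$$
k(z')=h^{-d}(K\mathbf m)\Big(\frac{z'-z}h\Big),\qquad
\hat Q=\frac1n\sum_{i\in\mathcal D_3}k(Z_i)\,\mathbf m\Big(\frac{Z_i-z}h\Big)^{\!\top}.
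$$
From now on, $W_i=n^{-1}e_1^\top\hat Q^{-1}k(Z_i)$ are the local polynomial weights, and $\varepsilon_0=N^{-\gamma/(2\gamma+d)}$ is the usual regression rate.

### 3.1 Two-caliper matching estimator

#### 3.1.1 Method

Set the wide caliper to $\rho=(\log^2n/n)^{1/p}$, and choose a narrow caliper $r\in[\rho^2,\rho]$. Let $v_t(x)=\mathrm{vol}\{B(x,t)\cap\mathcal X^+\}$.

**Step 1 (Matching).** Consider a unit with covariates $x$ and treatment $a$. Let $S$ and $T$ count the units of $\mathcal D_1$ in $B(x,\rho)$ with treatments $a$ and $1-a$, respectively. Let $S'$ and $T'$ be the corresponding counts for $\mathcal D_2$ and $B(x,r)$.

**Step 2 (Weighting).** Put
$$
\omega(x,a)=1+\frac T{S+1}+\frac{(n+1)v_\rho(x)}{n\,v_r(x)(S+1)}\Big(T'-\frac{T}{S+2}S'\Big).
$$
For $i\in\mathcal D_3$, form
$$
\hat\varphi_i=\hat\mu_1(X_i)-\hat\mu_0(X_i)+D_i\,\omega(X_i,A_i)\{Y_i-\hat\mu_{A_i}(X_i)\}.
$$

**Step 3 (Estimation of GATE).** Report
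$$
\hat\tau^{tc}=\sum_{i\in\mathcal D_3}W_i\hat\varphi_i,\qquad
\widehat{\mathrm{se}}^2=\sum_{i\in\mathcal D_3}W_i^2(\hat\varphi_i-\hat\tau^{tc})^2.
$$

The first two terms of $\omega$ form an ordinary matching weight. The last term measures the treatment imbalance among very close neighbours. It remains informative on average when $nr^p\to0$, although most narrow calipers are then empty. Each outcome keeps its own kernel weight, so the problem in Section 2.3 does not arise. The correction is a second-order one in the sense of Robins et al. (2017), and the use of separate folds follows Newey and Robins (2018).

#### 3.1.2 Theoretical analysis

Away from an unknown boundary, the narrow caliper determines the bias of the weight.

**Proposition 2.** Under Assumption 2 with $\alpha\le1$, for all $x\in\mathcal X$ and large $n$,
$$
|\mathbb E\,\omega(x,a)-1/\pi_a(x)|\le Cr^\alpha+C\rho^\alpha\,\mathbb I\{B(x,\rho)\cap\mathcal X^+\not\subseteq\mathcal X\}.
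$$

Define the effective sample size $\nu$ and the rate $\varepsilon_1$ by
$$
\frac1\nu=\frac1{nh^d}+\frac1{n^2h^dr^p},\qquad
\varepsilon_1=\big(\delta^{p/\alpha}N^{-2}\big)^{1/(2+d/\gamma+p/\alpha)}.
$$
Let $\mathrm{bias}=\sum_iW_i\tau(Z_i)-\tau(z)$ be the smoothing bias. Let $\varphi^\circ=\mu_1(X)-\mu_0(X)+D\{Y-\mu_A(X)\}/\pi_A(X)$ be the AIPW score.

**Theorem 1 (Convergence Rate and Asymptotic Normality).** Suppose that Assumptions 1–4 hold with $\alpha\le1$, that $h\to0$, and that $\nu\ge\log^5n$.

(a) Uniformly over the model, $\mathrm{bias}=O_{\mathbb P}(h^\gamma)$ and
$$
\hat\tau^{tc}-\tau(z)=O_{\mathbb P}(h^\gamma+\delta r^\alpha+\nu^{-1/2}).
$$
This is $O_{\mathbb P}(\varepsilon_0+\varepsilon_1)$ for the choice
$$
s=\varepsilon_0\vee\varepsilon_1,\qquad h=s^{1/\gamma},\qquad r=(N^2h^ds^2)^{-1/p}.\tag{2}
$$

(b) Suppose also that $\mathrm{Var}(Y\mid X,A)\ge1/L$, that $\delta r^\alpha\nu^{1/2}\to0$, and that either $\delta\to0$ or $nr^p\to0$. Then $\widehat{\mathrm{se}}\asymp\nu^{-1/2}$ with probability tending to one, and
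$$
\{\hat\tau^{tc}-\tau(z)-\mathrm{bias}\}/\widehat{\mathrm{se}}\xrightarrow{d}N(0,1).
$$

(c) In addition to (b), let $nr^p\to\infty$, and let $f_Z$ and $\mathrm{Var}(\varphi^\circ\mid Z=\cdot)$ be continuous at $z$. Average the estimator and its bias over the three cyclic rotations of the folds. The averages satisfy
$$
\sqrt{Nh^d}\,\{\bar\tau^{tc}-\tau(z)-\overline{\mathrm{bias}}\}\xrightarrow{d}N\Big(0,\ \frac{\mathrm{Var}(\varphi^\circ\mid Z=z)}{f_Z(z)}\int K_*^2\Big),
$$
where $K_*=e_1^\top(\int K\mathbf m\mathbf m^\top)^{-1}K\mathbf m$, which equals $K$ when $\gamma\le2$.

The rate $\varepsilon_1$ is a weighted geometric mean of $\varepsilon_0$ and $\delta N^{-\alpha/p}$. Part (a) is therefore never worse than (1), and it is strictly better whenever $\delta N^{-1/(p+2)}\gg N^{-2/5}$.

Part (b) gives inference for every $\delta\le L$. Divide $r$ in (2) by any $a_N\to\infty$ with $a_N\le\log N$. Then $nr^p\to0$, $\nu^{-1/2}\asymp sa_N^{p/2}$, and both bias terms are $O_{\mathbb P}(s)$. Thus $\hat\tau^{tc}\pm1.96\,\widehat{\mathrm{se}}$ has asymptotic coverage 95% and length of order $sa_N^{p/2}$.

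Part (c) recovers the variance stated by Wu et al. For a consistent outcome regression in their setting, letting $nr^p$ diverge slowly shows that $\delta=o\{N^{1/p}(Nh)^{-1/2}\}$ suffices. Their condition has $N^{1/(p+2)}$ in place of $N^{1/p}$.

### 3.2 Multiscale estimator

#### 3.2.1 Method

We now use Assumption 5, in the coordinate design and for any $\alpha>0$. The target rate is $\varepsilon_2=N^{-2/(2+\Lambda)}$, where
$$
\Lambda=\begin{cases}
\dfrac d\gamma+\dfrac p{\alpha+\beta},&\gamma\ge\alpha+\beta,\\[2mm]
\dfrac{p+d}{\alpha+\beta},&\gamma<\alpha+\beta,\ \ p\beta\ge d\alpha,\\[2mm]
\dfrac d\gamma+\dfrac p\alpha\Big(1-\dfrac\beta\gamma\Big),&\gamma<\alpha+\beta,\ \ p\beta<d\alpha.
\end{cases}\tag{3}
$$
When $\gamma<\alpha+\beta$, $\Lambda$ is the larger of the last two expressions.

For this estimator, set $s=\varepsilon_0\vee\varepsilon_2$, $h=s^{1/\gamma}$ and $r=s^{1/(\alpha+\beta)}$. Let $\rho$ be the largest power of two not exceeding $r^{1/2}\wedge N^{-1/(2\beta+p)}$, and let $t_0$ be the largest not exceeding $\rho\wedge s^{1/\beta}$.

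From $\mathcal D_1\cup\mathcal D_2$, take a sufficiently large fixed number $J_0$ of disjoint subsamples whose sizes are independent Poisson variables with mean $n_0=n/J_0$. If the data run out, which has probability at most $e^{-cn}$, report zero.

**Step 1 (Matching within cells).** Put $G=(f_0,f_1,f_0\mu_0,f_1\mu_1)$. Let $G_t$ be its $L_2$ projection onto polynomials of degree less than $\alpha$ on each dyadic cube of side $t$, and let $\Pi_t$ be the projection kernel. Each subsample gives an unbiased estimate
$$
\hat G_t(x)=n_0^{-1}\sum_i\Pi_t(x,X_i)\,\big(1-A_i,\ A_i,\ (1-A_i)Y_i,\ A_iY_i\big).
$$
To estimate $1/f_{a,\rho}$, take independent estimates $\hat f^{(0)},\dots,\hat f^{(J-1)}$ of the component $f_{a,\rho}$ of $G_\rho$, with $J$ a large constant. Use
$$
\hat\iota_a=\frac1{\tilde f}\sum_{j=0}^{J-1}\prod_{l=1}^j\Big(1-\frac{\hat f^{(l)}}{\tilde f}\Big),\qquad \tilde f=\hat f^{(0)}\vee\frac1{2L}.
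$$

**Step 2 (Expansion and selection).** Let $\Phi(u_0,u_1,y_0,y_1)=(u_0+u_1)(y_1/u_1-y_0/u_0)$. Then
$$
\theta:=\mathbb E\{k(Z)\tau(Z)\}=\int k\{g(x)\}\Phi\{G(x)\}\,dx.
$$
Write $\Phi_j$ for the $j$th derivative of $\Phi$ at $G_\rho(x)$, and put $\dot G_t=G_{t/2}-G_t$. We approximate $\Phi(G)$ by
$$
\Phi_1[G_{t_0}]+\sum_{j=2}^3\frac1{j!}\sum_{t_1,\dots,t_j}\Phi_j[\dot G_{t_1},\dots,\dot G_{t_j}],\tag{4}
$$
where each $t_l$ ranges over the powers of two in $(t_0,\rho]$. For each tuple, relabel so that $t_1$ is smallest, and define
$$
b=t_1^\beta\prod_{l\ge2}t_l^\alpha,\qquad
\varsigma=\Big\{N(h\vee t_1)^d\prod_{l\ge2}(Nt_l^p)\Big\}^{-1/2}.
$$
Keep the first term of (4) and the tuples with $\varsigma\le b$.

**Step 3 (Estimation of GATE).** Each retained term is a linear combination of products of components of $G_{t_0}$, $G_\rho$ and $\dot G_t$, and of reciprocals $1/f_{a,\rho}$. Replace each factor by its estimate from Step 1, using different subsamples for different factors of the same product. Integrate the sum against $k\{g(x)\}$ to obtain $\hat\theta$, and report $\hat\tau^{ms}=e_1^\top\hat Q^{-1}\hat\theta$.

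Estimating the terms of a Taylor expansion goes back to Birgé and Massart (1995). Truncating them across resolutions is due to Kerkyacharian and Picard (1996) and Robins et al. (2017). The feature specific to GATEs is the factor $(h\vee t_1)^d$, which records that cells wider than the slab borrow observations from outside it.

#### 3.2.2 Theoretical analysis

**Theorem 2 (Convergence Rate).** In the coordinate design, let Assumptions 1–3 hold for some $\alpha>0$. The following bounds are uniform over the model.

(a) Under Assumption 5, $\hat\tau^{ms}-\tau(z)=O_{\mathbb P}(\varepsilon_0+\varepsilon_2)$. In the boundary case where both $\gamma<\alpha+\beta$ and $p\beta=d\alpha$, the bound has an extra factor $\log N$.

(b) Under Assumption 4, the estimator of Section 3.1, with $\omega$ replaced by the projection weight (S3), has error $O_{\mathbb P}(\varepsilon_0+\varepsilon_1)$.

For $\alpha=\beta=d=1$ and $\gamma=2$, part (a) gives $N^{-2/5}+N^{-4/(p+5)}$.

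### 3.3 Optimality

**Theorem 3 (Minimax Lower Bounds).** Consider the coordinate design under Assumptions 1–3, together with one of the following:

(a) Assumption 4 and $\gamma\ge\alpha$, with $\varepsilon=\varepsilon_1$;

(b) Assumption 5, with $\varepsilon=\varepsilon_2$;

(c) Assumptions 4 and 5 and $\gamma\ge\alpha+\beta$, with $\varepsilon=\varepsilon_1\wedge\varepsilon_2$.

There is $c>0$, not depending on $\delta$, such that for all large $N$,
$$
\inf_{\hat\tau}\ \sup\ \mathbb P\{|\hat\tau-\tau(z)|\ge c(\varepsilon_0+\varepsilon)\}\ge1/4.
$$
The supremum is over the distributions in the model. In (a) and (c) it is also over the supplied functions $\hat\mu_a$, which the estimator may use.

Theorems 1 and 2 attain these bounds, apart from the logarithm in the boundary case. In (c), one uses whichever estimator has the smaller bound. This establishes the last column of Table 1.

Formally setting $d=0$ or $d=p$ in the first line of (3) gives the exponents of Robins et al. (2009) and Kennedy et al. (2024), respectively. The other two lines give strictly smaller values of $\varepsilon_2$ than that formula would predict. For example, if $\alpha=\beta=\gamma=d=1$, the minimax rate is $N^{-1/3}+N^{-4/(p+5)}$. With Lipschitz nuisances and $p\ge7$, a second derivative of the GATE therefore does not improve the rate.

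## 4. Conclusion

We have determined the minimax rate for the GATE in the setting of Wu et al., at every accuracy of the outcome regression, with or without their Lipschitz condition on $\mu_a$. Without that condition, two calipers attain the rate and give Wald intervals of nearly the same order.

Several questions remain open here. The tuning uses the smoothness indices and an upper bound on $\delta$. We have no limit distribution for the multiscale estimator, do not treat $\beta>\alpha$, and leave a logarithmic gap in one boundary case. Like Theorem 2 of Wu et al., our results require propensity scores bounded away from zero and one. We have not studied finite-sample performance.

## References

Abadie, A. and Imbens, G. W. (2011). Bias-corrected matching estimators for average treatment effects. *J. Bus. Econom. Statist.* 29, 1–11.

Abrevaya, J., Hsu, Y.-C. and Lieli, R. P. (2015). Estimating conditional average treatment effects. *J. Bus. Econom. Statist.* 33, 485–505.

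Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* 23, 11–29.

Bonvini, M., Kennedy, E. H., Dukes, O. and Balakrishnan, S. (2024). Doubly-robust inference and optimality in structure-agnostic models with smoothness. arXiv:2405.08525.

Fan, Q., Hsu, Y.-C., Lieli, R. P. and Zhang, Y. (2022). Estimation of conditional average treatment effects with high-dimensional data. *J. Bus. Econom. Statist.* 40, 313–327.

Fisher, A. and Fisher, V. (2023). Three-way cross-fitting and pseudo-outcome regression for estimation of conditional effects and other linear functionals. arXiv:2306.07230.

Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Kennedy, E. H. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. *Electron. J. Stat.* 17, 3008–3049.

Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* 52, 793–816.

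Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* 24, 485–507.

Lee, S., Okui, R. and Whang, Y.-J. (2017). Doubly robust uniform confidence band for the conditional average treatment effect function. *J. Appl. Econometrics* 32, 1207–1225.

Lin, Z., Ding, P. and Han, F. (2023). Estimation based on nearest neighbor matching: from density ratio to average treatment effect. *Econometrica* 91, 2187–2217. arXiv:2112.13506.

Liu, S. and Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

McClean, A., Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

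Robins, J. M., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3, 1305–1321.

Robins, J. M., Li, L., Mukherjee, R., Tchetgen Tchetgen, E. and van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. *Ann. Statist.* 45, 1951–1987.

Wu, P., Zeng, P., Tian, Z. and Wei, S. (2025). Matching-based nonparametric estimation of group average treatment effects. arXiv:2508.18157.

# Supplementary Material

A quantity is *negligible* if it is uniformly smaller than every power of $1/n$. A function $\psi(x,a)$ is a *window function* if $|\psi(x,a)|\le Ch^{-d}\,\mathbb I\{\|g(x)-z\|_\infty\le h\}$, which implies $\mathbb E|\psi(X,A)|\le C$. We write $\mathbb E_j$ for expectation over $\mathcal D_j$ with the other folds fixed. Inside $\mathbb E_3$, $(X,A,Y)$ denotes a unit of $\mathcal D_3$.

By Assumption 3, the eigenvalues of $Q=\mathbb E\hat Q$ lie in $[c,C]$. Chebyshev's inequality gives $\hat Q-Q=O_{\mathbb P}\{(nh^d)^{-1/2}\}$. Consequently $\sum_i|W_i|=O_{\mathbb P}(1)$ and $\sum_iW_i^2=O_{\mathbb P}\{(nh^d)^{-1}\}$. The weights reproduce polynomials of degree less than $\gamma$, so $\mathrm{bias}=O_{\mathbb P}(h^\gamma)$.

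## S1. Proofs in Section 3.1

Write $\lambda=nr^p$ and $\eta=1+1/\lambda$, so that $\nu=nh^d/\eta$.

### S1.1 Proof of Proposition 2

Let $q,\bar q,q',\bar q'$ be the success probabilities of $S,T,S',T'$. Assumption 2 gives $q,\bar q\asymp\rho^p$ and $q',\bar q'\asymp r^p$. For any function $F$, the multinomial law gives $\mathbb E\{TF(S)\}=n\bar q\,\mathbb EF\{\mathrm{Bin}(n-1,q)\}$. Shifting the index in the binomial sums then yields
$$
\mathbb E\frac1{S+1}=\frac{\mathbb P\{\mathrm{Bin}(n+1,q)\ge1\}}{(n+1)q},\qquad
\mathbb E\frac T{S+1}=\frac{\bar q}q\,\mathbb P\{\mathrm{Bin}(n,q)\ge1\},
$$
$$
\mathbb E\frac T{(S+1)(S+2)}=\frac{\bar q\,\mathbb P\{\mathrm{Bin}(n+1,q)\ge2\}}{(n+1)q^2}.
$$
These three probabilities differ negligibly from one, since $nq\asymp\log^2n$.

In this proof, let $f_{a,t}=\mathbb P\{X\in B(x,t),A=a\}/v_t(x)$, $R_t=f_{1-a,t}/f_{a,t}$ and $R=f_{1-a}/f_a$. Note that $1/\pi_a=1+R$ and $v_\rho/v_r\le Cn$. By independence of the folds, up to a negligible term,
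$$
\begin{aligned}
\mathbb E\omega-\frac1{\pi_a}
&=R_\rho+\frac{f_{a,r}}{f_{a,\rho}}(R_r-R_\rho)-R\\
&=(R_r-R)+\Big(\frac{f_{a,r}}{f_{a,\rho}}-1\Big)(R_r-R_\rho).
\end{aligned}\tag{S1}
$$
Because $R_t$ is a weighted average of $R$ over $B(x,t)\cap\mathcal X$, we have $|R_t-R(x)|\le Ct^\alpha$. The ratio $f_{a,r}/f_{a,\rho}$ is always bounded, and it equals $1+O(\rho^\alpha)$ when $B(x,\rho)\cap\mathcal X^+\subseteq\mathcal X$. The claim follows from $\rho^2\le r\le\rho$. ∎

### S1.2 Two lemmas

We use a clipped weight in the proofs only. Let $\bar S$ and $\bar T$ be $S$ and $T$ clipped to within a factor $1\pm(\log n)^{-1/4}$ of their means. Let $\bar\omega$ be the weight computed from $\bar S,\bar T,S',T'$, and let $\omega^*$ be $\bar\omega$ clipped to $[-B_n,B_n]$, where $B_n=\eta\log^2n$.

**Lemma S1.** The following hold uniformly in $(x,a)$. Parts (ii) and (iii) are also uniform in the realization of $\mathcal D_1$.

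(i) $\mathbb P(\omega^*\ne\omega)$ and $\mathbb E\omega^*-\mathbb E\omega$ are negligible.

(ii) $\omega^*$ is $C/\lambda$-Lipschitz in $(S',T')$. The mean $\mathbb E_2\omega^*$ differs negligibly from $\mathbb E_2\bar\omega$, which is $C/(n\rho^p)$-Lipschitz in $(S,T)$.

(iii) $\mathbb E_2\,\omega^{*2}\asymp\eta$ and $\mathbb E_2(\omega^*-1/\pi_a)^2\le C/\lambda+o(1)$.

*Proof.* We can write
$$
\bar\omega=1+\bar T/(\bar S+1)+H_1T'-H_2S',
$$
where $H_1,H_2\asymp1/\lambda$ depend only on $\mathcal D_1$. By Chernoff's bound, the first clipping is active with probability at most $4\exp(-c\log^{3/2}n)$. The second clipping requires $S'+T'\ge c(1+\lambda)\log^2n$. Since $\mathbb E(S'+T')\le C\lambda$, this has probability at most $\exp(-c\log^2n)$. All three weights are bounded by a fixed power of $n$. This proves (i), and shows that the second clipping changes the first two $\mathbb E_2$-moments negligibly.

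The first claim in (ii) follows from the display. Next,
$$
\mathbb E_2\bar\omega=1+\bar T/(\bar S+1)+n\bar q'H_1-nq'H_2.
$$
The last three summands are bounded, and their derivatives in $\bar S$ and $\bar T$ are $O\{1/(n\rho^p)\}$. This completes (ii).

Those summands are $1+o(1)$ times $R_\rho$, $f_{1-a,r}/f_{a,\rho}$ and $-R_\rho f_{a,r}/f_{a,\rho}$, respectively. By (S1), $\mathbb E_2\bar\omega=1/\pi_a+o(1)$. Finally,
$$
\mathrm{Var}(\bar\omega\mid\mathcal D_1)=n\{H_1^2\bar q'+H_2^2q'-(H_1\bar q'-H_2q')^2\}\asymp1/\lambda,
$$
which gives (iii). ∎

**Lemma S2.** Let $\psi$ be a window function. Suppose that $H(x,a)$ depends on one of $\mathcal D_1,\mathcal D_2$ only through the two treatment counts in $B(x,t)$, and is $\kappa/(nt^p)$-Lipschitz in each count. Then the variance of $\mathbb E_3\{\psi(X,A)H(X,A)\}$ over that fold is at most $C\kappa^2/(nh^d)$.

*Proof.* Replacing a unit at $x'$ by a unit at $x''$ changes the quantity by at most $\vartheta(x')+\vartheta(x'')$, where
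$$
\vartheta(x')=\frac\kappa{nt^p}\,\mathbb E\big[|\psi(X,A)|\,\mathbb I\{\|X-x'\|\le t\}\big].
$$
The density of $X$ is bounded, so $\sup\vartheta\le C\kappa/(nh^d)$. By Fubini's theorem, $\mathbb E\vartheta(X)\le C\kappa/n$. The Efron–Stein inequality bounds the variance by $2n\,\mathbb E\vartheta(X)^2\le C\kappa^2/(nh^d)$. ∎

### S1.3 Proof of Theorem 1

*Part (a).* Define $\varphi_i^*$ as $\hat\varphi_i$ with $\omega^*$ in place of $\omega$, and put
$$
\xi=n^{-1}\sum_{i\in\mathcal D_3}k(Z_i)\{\varphi_i^*-\tau(Z_i)\}.
$$
By Lemma S1(i) and a union bound, $\varphi_i^*=\hat\varphi_i$ for all $i\in\mathcal D_3$ with probability tending to one. On that event,
$$
\hat\tau^{tc}-\tau(z)-\mathrm{bias}=e_1^\top\hat Q^{-1}\xi.
$$
Conditioning on $(X,A)$ and using Assumption 1 gives
$$
\mathbb E_3\xi=\mathbb E_3\big[k(Z)D\{\mu_A(X)-\hat\mu_A(X)\}\{\omega^*(X,A)-1/\pi_A(X)\}\big].\tag{S2}
$$
By Proposition 2, Lemma S1(i) and Assumption 2(iii), the mean of (S2) is $O\{\delta(r^\alpha+\rho^{1+\alpha})\}=O(\delta r^\alpha)$.

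To bound its variance, apply Lemma S2 twice. First apply it to $\omega^*$ as a function of $\mathcal D_2$, with $\mathcal D_1$ fixed. Then apply it to $\mathbb E_2\bar\omega$ as a function of $\mathcal D_1$. By Lemma S1(ii) and the law of total variance, each component of (S2) has variance $O\{\delta^2/(nh^d)\}$. Therefore
$$
\mathbb E_3\xi=O_{\mathbb P}\{\delta r^\alpha+\delta(\eta\nu)^{-1/2}\}.
$$
Lemma S1(iii) also gives
$$
\mathbb E\|\xi-\mathbb E_3\xi\|^2\le Cn^{-1}\mathbb E\{\|k(Z)\|^2(1+\omega^{*2})\}\le C/\nu.
$$
These two bounds prove the first claim.

Under (2), $s\ge\varepsilon_0$ gives $Nr^p\le1$, and hence $\nu\asymp s^{-2}$. The inequality $s\ge\varepsilon_1$ gives $\delta r^\alpha\le s$. Finally, $s\le CN^{-c}$ and $r^p\ge(Ns)^{-2}$, so $\rho^2\le r\le\rho$ and $\nu\ge\log^5n$ for large $n$.

*Part (b).* The assumptions now imply $\mathbb E_3\xi=o_{\mathbb P}(\nu^{-1/2})$. Put
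$$
w=e_1^\top Q^{-1}k(Z),\qquad \zeta=w\{\varphi^*-\tau(Z)\},\qquad \Gamma=\mathbb E_3(h^dw^2\omega^{*2}).
$$
We have $\mathbb Ew=1$, so the Cauchy–Schwarz inequality gives $\mathbb Ew^2\asymp h^{-d}$. Also, $h^dw^2$ is a window function.

Given $\mathcal D_1$, the mean of $\Gamma$ has order $\eta$ by Lemma S1(iii). Its standard deviation is at most $CB_n(nh^d)^{-1/2}=o(\eta)$, by Lemma S2 with $\kappa=CB_n$. Thus $\Gamma\asymp\eta$ with probability tending to one.

The moment conditions on $Y$ give
$$
\Gamma/L\le h^d\,\mathbb E_3\zeta^2\le C(1+\Gamma),\qquad
\mathbb E_3\zeta^4\le CB_n^2h^{-3d}(1+\Gamma).
$$
With probability tending to one, it follows that $n^{-1}\mathbb E_3\zeta^2\asymp1/\nu$ and
$$
\frac{\mathbb E_3\zeta^4}{n(\mathbb E_3\zeta^2)^2}\le\frac{C\log^4n}\nu\to0.
$$
Moreover $\mathbb E_3\zeta=o_{\mathbb P}(\nu^{-1/2})$. Conditionally on $\mathcal D_1$ and $\mathcal D_2$, Lyapunov's theorem and Chebyshev's inequality yield
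$$
\frac{\sum_i\zeta_i}{(n\,\mathbb E_3\zeta^2)^{1/2}}\xrightarrow{d}N(0,1),\qquad
\frac{\sum_i\zeta_i^2}{n\,\mathbb E_3\zeta^2}\xrightarrow{\mathbb P}1.
$$
Since $\xi=O_{\mathbb P}(\nu^{-1/2})$, we have $e_1^\top\hat Q^{-1}\xi=n^{-1}\sum_i\zeta_i+o_{\mathbb P}(\nu^{-1/2})$.

It remains to treat the standard error. Write
$$
W_i(\varphi_i^*-\hat\tau^{tc})-\frac{\zeta_i}n
=\frac1ne_1^\top(\hat Q^{-1}-Q^{-1})k(Z_i)\{\varphi_i^*-\tau(Z_i)\}+W_i\{\tau(Z_i)-\hat\tau^{tc}\}.
$$
As a vector indexed by $i$, the first term on the right has Euclidean norm $o_{\mathbb P}(1)O_{\mathbb P}(\nu^{-1/2})$. The second has norm $o_{\mathbb P}\{(nh^d)^{-1/2}\}$, because $\hat\tau^{tc}$ is consistent and $\tau$ is continuous. Hence $\widehat{\mathrm{se}}=n^{-1}(\sum_i\zeta_i^2)^{1/2}+o_{\mathbb P}(\nu^{-1/2})$, which proves (b).

*Part (c).* Here $\lambda\to\infty$ and $\delta\to0$. By Lemma S1(iii), $\mathbb E\{\|k(Z)\|^2(\varphi^*-\varphi^\circ)^2\}=o(h^{-d})$. The $\mathbb E_3$-mean of $k(Z)(\varphi^*-\varphi^\circ)$ is (S2). Therefore
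$$
\hat\tau^{tc}-\tau(z)-\mathrm{bias}=n^{-1}\sum_{i\in\mathcal D_3}w_i\{\varphi_i^\circ-\tau(Z_i)\}+o_{\mathbb P}\{(nh^d)^{-1/2}\}.
$$
Averaging over the rotations gives a mean of $N$ independent centred terms. By continuity and a change of variables, $h^d$ times their variance tends to the stated limit. Their fourth moments are $O(h^{-3d})$, so Lyapunov's theorem applies. ∎

## S2. Proofs in Section 3.2

### S2.1 A variance bound for products

**Lemma S3.** Let $F_1,\dots,F_j$ be independent random fields on $[0,1]^p$, with $j$ fixed. Suppose that $|\mathbb EF_l|\le m_l$, that $\mathrm{Var}\,F_l(x)\le C/(Nt_l^p)$, and that the values of $F_l$ in different dyadic cubes of side $t_l$ are uncorrelated. Let $t_1=\min_lt_l$. In the coordinate design, every window function $\psi(x)$ satisfies
$$
\mathrm{sd}\Big(\int\psi\prod_lF_l\,dx\Big)\le C\{N(h\vee t_1)^d\}^{-1/2}\prod_{l\ge2}q_l,
\qquad q_l=m_1+m_l+(Nt_l^p)^{-1/2}.
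$$

*Proof.* The centred product is the sum, over nonempty $I\subseteq\{1,\dots,j\}$, of
$$
H_I=\prod_{l\in I}(F_l-\mathbb EF_l)\prod_{l\notin I}\mathbb EF_l.
$$
Let $i=\min I$. The field $H_I$ is centred and uncorrelated across cubes of side $t_i$. Its pointwise standard deviation is at most $C(Nt_i^p)^{-1/2}\prod_{l\ge2}q_l$. When $i\ne1$, this uses $m_1\le q_i$.

Every cube $E$ of side $t_i$ satisfies $\int_E|\psi|\le Ct_i^p(h\vee t_i)^{-d}$, and $\int|\psi|\le C$. Hence
$$
\mathrm{Var}\int\psi H_I\le\sup_x\mathbb EH_I(x)^2\sum_E\Big(\int_E|\psi|\Big)^2\le\frac{C\prod_{l\ge2}q_l^2}{N(h\vee t_i)^d}.
$$
Use $t_i\ge t_1$ and sum the standard deviations over $I$. ∎

### S2.2 Proof of Theorem 2

We may assume that the data never run out, since this changes probabilities by at most $e^{-cn}$. The subsamples are then independent Poisson processes. The kernel $\Pi_t$ is bounded by $Ct^{-p}$ and vanishes across cubes. Thus $\hat G_t$ and $\hat G_{t/2}-\hat G_t$ are unbiased and satisfy the hypotheses of Lemma S3 at scale $t$.

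*Part (a).* Since $N^2s^{2+\Lambda}\ge1$, definition (3) gives
$$
N^2s^2r^p(h\vee r)^d\ge1.
$$
In particular $Nr^{p/2}\ge1/s$, and so $N\rho^p\ge cN^{c}$.

*Reciprocals.* For large $N$ we have $f_{a,\rho}\ge1/(2L)$, so $|\tilde f-f_{a,\rho}|\le|\hat f^{(0)}-f_{a,\rho}|$. Summing a geometric series gives
$$
\mathbb E(\hat\iota_a\mid\tilde f)=f_{a,\rho}^{-1}\{1-(1-f_{a,\rho}/\tilde f)^J\}.
$$
Rosenthal's inequality gives $\mathbb E|\hat f^{(0)}-f_{a,\rho}|^J\le C(N\rho^p)^{-J/2}$. The bias of $\hat\iota_a$ is therefore $O(1/N)$ for a large enough fixed $J$.

Given $\tilde f$, the factors $1-\hat f^{(l)}/\tilde f$ are independent, and their second moments are bounded both by $C$ and by $C\{(\tilde f-f_{a,\rho})^2+(N\rho^p)^{-1}\}$. It follows that $\mathbb E(\hat\iota_a-1/f_{a,\rho})^2\le C/(N\rho^p)$. The field $\hat\iota_a$ is independent across cubes of side $\rho$, so it too satisfies the hypotheses of Lemma S3.

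*Approximation.* We have $\|f_a-f_{a,t}\|_\infty\le Ct^\alpha$. Since $\beta\le\alpha$, the last two components of $G-G_t$ are $O(t^\beta)$. Thus $\Phi(G)-\Phi(G_{t_0})=O(s)$.

Expand $\Phi(G_{t_0})$ about $G_\rho$ to third order. Because $\Phi$ is homogeneous of degree one, $\Phi(G_\rho)=\Phi_1[G_\rho]$, and the Taylor polynomial is exactly (4). Because $\Phi$ is linear in $(y_0,y_1)$, each product in a derivative contains at most one increment of those components. This has two consequences:

- the Taylor remainder is $O(\rho^{\beta+3\alpha})=O(r^{\alpha+\beta})=O(s)$;
- the term of (4) indexed by a tuple is $O(b)$.

*Stochastic error.* By Lemma S3, the estimate of the first term of (4) has standard deviation $O\{(Nh^d)^{-1/2}\}=O(s)$.

In the other terms, the factors that come from $\Phi_j$ have $q_l\le C$. All increments are bounded by $C\rho^\beta\le C(N\rho^p)^{-1/2}$, so the increment factors have $q_l\le C(Nt_l^p)^{-1/2}$. A retained tuple is therefore estimated with standard deviation $O(\varsigma)$ and bias $O(1/N)$. There are $O(\log^3N)$ tuples, and Minkowski's inequality gives
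$$
(\mathbb E\|\hat\theta-\theta\|^2)^{1/2}\le Cs+C\sum_{\text{tuples}}\min(b,\varsigma).
$$

*Sum over pairs.* Let $\kappa=2+p/\alpha$, and define $\Psi$ by
$$
\Psi(t)^\kappa=t^{p\beta/\alpha}N^{-2}(h\vee t)^{-d}.
$$
For a pair, $b^{p/\alpha}\varsigma^2=\Psi(t_1)^\kappa$. At $t_1=t_2=r$, we have $b=s$, and $\varsigma\le s$ by the first display of this part. Hence $\Psi(r)\le s$. If $h<r$, then $\gamma<\alpha+\beta$, and $\Psi(h)\le s$ because $\Lambda$ is at least the third expression in (3).

The function $\Psi$ is a positive power of $t$ on $(0,h]$. On $[h,1]$ it is a power whose exponent vanishes only when $p\beta=d\alpha$. It follows that $\Psi\le s$ on $(0,r]$. It also follows that the dyadic sum $\sum_{t\le r}\Psi(t)$ is $O(s)$, or $O(s\log N)$ in the boundary case.

For fixed $t_1\le r$, $b$ increases and $\varsigma$ decreases geometrically in $t_2$, and they cross at the value $\Psi(t_1)$. So $\sum_{t_2}\min(b,\varsigma)\le C\Psi(t_1)$. The pairs with $r<t_1\le t_2$ contribute at most $\sum\varsigma$, a geometric sum bounded by $C\{N^2r^p(h\vee r)^d\}^{-1/2}\le Cs$.

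*Sum over triples.* Here $\min(b,\varsigma)^\kappa\le b^{p/\alpha}\varsigma^2=\Psi(t_1)^\kappa/N$. For $t_1\le r$, we have $\Psi(t_1)\le s$. For $r<t_1\le\rho\le r^{1/2}$, the inequality $\beta\le\alpha$ gives
$$
\Psi(t_1)^\kappa\le\Psi(r)^\kappa(t_1/r)^p\le s^\kappa r^{-p/2}.
$$
In both cases $\min(b,\varsigma)^\kappa\le s^\kappa/(Nr^{p/2})\le s^{\kappa+1}$. The triples therefore contribute $O(s^{1+1/\kappa}\log^3N)=o(s)$.

*Conclusion.* Taylor's theorem gives $\theta=Q\mathbf c+O(h^\gamma)$ for a bounded vector $\mathbf c$ whose first entry is $\tau(z)$. Part (a) follows from
$$
\hat Q^{-1}\hat\theta-\mathbf c=\hat Q^{-1}\{(\hat\theta-\theta)+(\theta-Q\mathbf c)+(Q-\hat Q)\mathbf c\}.
$$

*Part (b).* Take $s,h,r$ from (2) and $\rho=r^{1/2}$, rounding $r$ and $\rho$ down to powers of two. Then $N\rho^p\ge c/s$, so the bounds on $\hat\iota_a$ still hold. With $\hat\iota_a'$ an independent copy of $\hat\iota_a$, and with independent factors in each product, use the weight
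$$
\omega=1+\hat f_{1-a,\rho}\,\hat\iota_a+\hat f_{1-a,r}\,\hat\iota_a-\hat f_{a,r}\,\hat f_{1-a,\rho}\,\hat\iota_a\hat\iota_a'.\tag{S3}
$$
Identity (S1) holds up to $O(1/N)$, with projections in place of ball averages. Hence
$$
\mathbb E\omega-1/\pi_a=O(r^\alpha+\rho^{2\alpha}+1/N)=O(r^\alpha+1/N).
$$
Independence gives $\mathbb E\omega^2\le C\eta$. By Lemma S3, the quantity (S2) computed with this weight has variance $O\{\delta^2/(Nh^d)\}$. These are the three properties of the weight used in the proof of Theorem 1(a), which now applies without clipping. ∎

## S3. Proofs in Section 3.3

### S3.1 Proof of Theorem 3

We construct two mixtures of $N$-sample laws from the model, under which $\tau(z)$ takes two opposite values. If their Kullback–Leibler divergence is at most $1/2$, Pinsker's inequality shows that every test between them has error probability at least $1/4$ under one of them. Applying this to the sign of $\hat\tau$ gives the required bound.

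Throughout, $Y\in\{-1,1\}$ and $\mu_0=0$. The potential outcomes are drawn independently of $A$ given $X$. Let $c_0$ be a small constant, and write $x=(z',x')$ with $x'\in[0,1]^{p-d}$. For a width $\ell$, put $H(z')=H_0\{(z'-z)/\ell\}$, where $H_0$ is smooth, is supported in $[-1,1]^d$, and satisfies $0\le H_0\le H_0(0)=1$.

*The term $\varepsilon_0$.* Take $\pi_1=1/2$ and $\ell=N^{-1/(2\gamma+d)}$. In case (b), take $f=1$ and $\mu_1=\pm c_0\ell^\gamma H$, which is admissible because $\gamma\ge\beta$. In cases (a) and (c), take
$$
\hat\mu_a=\mu_a,\qquad \mu_1=x_p-\tfrac12,\qquad f=1\pm c_0\ell^\gamma H(z')(x_p-\tfrac12).
$$
This is admissible because $\gamma\ge\alpha$, and it gives $\tau=\pm c_0\ell^\gamma H/12$. In every case $|\tau(z)|\asymp\varepsilon_0$, and the divergence is at most $Cc_0^2N\ell^{2\gamma+d}=Cc_0^2$.

*Choice of scales.* It remains to treat $\varepsilon\ge\varepsilon_0$. Choose an amplitude $v$ and a width $\ell$ as follows, and set $r=(\varepsilon/v)^{1/\alpha}$.

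| Case | $v$ | $\ell$ |
|---|---|---|
| (a) | $\delta$ | $\varepsilon^{1/\gamma}$ |
| (b), first two lines of (3) | $\varepsilon^{\beta/(\alpha+\beta)}$ | $\varepsilon^{1/\gamma}\vee\varepsilon^{1/(\alpha+\beta)}$ |
| (b), third line of (3) | $\varepsilon^{\beta/\gamma}$ | $\varepsilon^{1/\gamma}$ |
| (c) | $\delta\wedge\varepsilon^{\beta/(\alpha+\beta)}$ | $\varepsilon^{1/\gamma}$ |

Substitution shows that in every row,
$$
vr^\alpha=\varepsilon\le\ell^\gamma,\qquad N^2\varepsilon^2r^p\ell^d=1.\tag{S4}
$$
It also shows that $v\le\delta$ in cases (a) and (c), and that $v\le(r\wedge\ell)^\beta$ in cases (b) and (c). Since $\varepsilon\ge\varepsilon_0$, (S4) implies $Nr^p\le1$. Decrease $r$ by a factor of at most two so that $1/r$ is a multiple of $2^d$. This affects only constants.

*The distributions.* Choose $\chi\in C_c^\infty(0,1)$ with $\sum_{j\in\mathbb Z}\chi(t-j/2)^2=1$ for all $t$. Such a function is obtained by taking a bump that is positive on $[1/4,3/4]$ and dividing it by the square root of its own sum of this form. Choose also a nonzero $\chi_1\in C_c^\infty\{(0,1)^{p-d}\}$ with $|\chi_1|\le1$ and $\int\chi_1=0$.

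Cut $[0,1]^{p-d}$ into cubes of side $r$, and assign each shift $e\in\{0,1/2\}^d$ to the same number of cubes. Over the cube with corner $r\mathbf i$ and shift $e$, form the cells
$$
r(\mathbf j+e+[0,1]^d)\times r(\mathbf i+[0,1]^{p-d}),\qquad\mathbf j\in\mathbb Z^d,
$$
intersected with $[0,1]^p$. On such a cell, define
$$
\phi(x)=\chi_1(x'/r-\mathbf i)\prod_{l=1}^d\chi(z_l'/r-j_l-e_l).
$$
Let $\phi_\sigma$ be $\phi$ multiplied by an independent uniform sign on each cell. For every $z'$ and every choice of signs,
$$
\int\phi_\sigma\,dx'=0,\qquad\int\phi^2\,dx'=c_1:=2^{-d}\int\chi_1^2.
$$

With $u=c_0r^\alpha$, define two families of distributions by
$$
f=1,\qquad\pi_1=\frac{1+u\phi_\sigma}2,\qquad\mu_1=\pm c_0vH(\phi_\sigma-u\phi^2),\qquad\hat\mu_0=\hat\mu_1=0.
$$
Coupling the signs of two nuisance perturbations is the device of Robins et al. (2009) and Kennedy et al. (2024). Here the outcome perturbation may be much thinner than a cell, and the staggered cells keep the GATE smooth.

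Indeed, $\tau=\mp c_0c_1uvH$ for every choice of signs, so $|\tau(z)|\asymp\varepsilon$. By scaling, the Hölder norms of $u\phi_\sigma$, $\mu_1$ and $\tau$, of orders $\alpha$, $\beta$ and $\gamma$, are at most
$$
Cc_0,\qquad Cc_0v(r\wedge\ell)^{-\beta},\qquad Cc_0\varepsilon\ell^{-\gamma},
$$
respectively. Also $|\mu_1|\le2c_0v$. For small $c_0$, both families therefore lie in the required model.

*The divergence.* Put $U=u\phi$ and $V=c_0vH\phi(1-u^2\phi^2)$. For small $c_0$, both are at most $1/4$ in absolute value. Consider a point $x$ in a cell with sign $\sigma$. The conditional density of $(A,Y)$, relative to the uniform law on its four values, is
$$
(1+Du\phi_\sigma)(1+AY\mu_1)=1+\sigma(DU\pm AYV).
$$
The covariates have the same law under both mixtures, and given the covariates the cells are independent. The total divergence is thus the sum of the expected divergences of the cells.

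A cell containing $m$ units has mixture densities
$$
q_\pm=\frac12\sum_{\sigma=\pm1}\prod_{i=1}^m\{1+\sigma(D_iU_i\pm A_iY_iV_i)\}\ge2^{-m},
$$
where $U_i=U(X_i)$ and $V_i=V(X_i)$. A monomial that survives in $q_+-q_-$ has even total degree and odd degree in the $V_i$. It therefore contains some $U_i$ and some $V_j$ with $i\ne j$. Hence
$$
|q_+-q_-|\le2(3/2)^m\sum_{i\ne j}|U_iV_j|.
$$
Bounding the Kullback–Leibler divergence by the chi-square divergence and using the Cauchy–Schwarz inequality, the cell contributes at most
$$
4(9/2)^mm^2\sum_{i\ne j}U_i^2V_j^2\le C\,5^m\sum_{i\ne j}U_i^2V_j^2.
$$
For a cell $E$, which has volume at most $r^p$, the expectation of this bound is at most
$$
CN^2(1+4r^p)^N\int_EU^2\int_EV^2\le CN^2u^2r^p\int_EV^2,
$$
because $Nr^p\le1$. Summing over the cells and using (S4), the total divergence is at most
$$
Cc_0^4N^2\varepsilon^2r^p\ell^d\le Cc_0^4.
$$
This is less than $1/2$ for small $c_0$, which completes the proof. ∎
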